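# Minimax Estimation in Partially Linear Additive Models with Covariates on a Closed Curve

Claude

*Autonomous unpublished manuscript*

We determine how well the two smooth components of a sparse partially linear additive model can be separated when their covariates are periodic functions of one variable, such as the time of year. The design then lies on a closed curve, and the answer is governed by a circle diffeomorphism attached to that curve. For any two smooth unimodal profiles and almost every lag between them, a component of Sobolev order $\alpha$, paired with one of order $\gamma$, has minimax risk of order $n^{-2\alpha/(2\alpha+1)}+\eta^{2-1/\max(\alpha,\gamma)+o(1)}$. Here $\eta=\max(n^{-1/2},s\log p/n)$, and the linear part has dimension $p$ and sparsity $s$. When $s\log p\lesssim\sqrt n$, the smoother component therefore loses exactly half a derivative, while a strictly rougher one loses nothing. The bounds match up to constants when the diffeomorphism has only hyperbolic periodic orbits or has a badly approximable rotation number.

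*AMS subject classifications:* Primary 62C20, 62G08; secondary 37E10.
*Keywords:* Additive model; concurvity; minimax rate; rotation number; sparsity.

## 1. Introduction

Consider $n$ independent observations from the model

$$Y=X^T\beta_0+f_0(Z)+g_0(U)+\varepsilon, \tag{1.1}$$

where $\beta_0\in\mathbb R^p$ has at most $s$ nonzero entries, and $f_0,g_0$ lie in Sobolev balls on $[0,1]$ of integer orders $\alpha,\gamma\ge1$. Yu, Levine and Cheng (2019) study the minimax risks of the three components separately. One of their conclusions is that the risk for $f_0$ does not involve $\gamma$. Their upper bound relies on their Assumption A.4, under which $(Z,U)$ has a joint density and the $L_2$ norm of $f(Z)+g(U)$ controls that of each centered summand.

We ask what can be estimated when this assumption fails completely. Suppose that

$$Z=z(T),\qquad U=u(T), \tag{1.2}$$

where $z$ and $u$ are periodic and each rises and falls once per period. Day length and normal temperature on date $T$ are an example. This is an extreme form of concurvity (Buja, Hastie and Tibshirani, 1989). Even without noise, the data reveal only the univariate function $f_0(z(t))+g_0(u(t))$, from which two univariate functions must be recovered.

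Recovery is nevertheless possible at nearly the usual rate. Put

$$\nu=\max(\alpha,\gamma),\qquad \eta=\max\Big(\frac1{\sqrt n},\frac{s\log p}{n}\Big),\qquad r_\alpha=n^{-2\alpha/(2\alpha+1)}.$$

For every pair of profiles and almost every lag between them, we show that the minimax risks are

$$R_f\asymp r_\alpha+\eta^{2-1/\nu+o(1)},\qquad R_g\asymp r_\gamma+\eta^{2-1/\nu+o(1)}. \tag{1.3}$$

To interpret this, let $s\log p\lesssim\sqrt n$. If $\gamma\le\alpha$, the risk for $f_0$ is $r_{\alpha-1/2}$ up to a factor $n^{o(1)}$. If $\gamma>\alpha$, it is $r_\alpha$, as though $g_0$ were known. So the smoothness of the other component does matter. For larger $s$ it also enters the exponent of the sparse term $(s\log p/n)^{2-1/\nu}$.

The exceptional lags cannot be ignored. For two sinusoids, the components are not identifiable at rational lags, and at irrational lags the exponent depends on how well the lag is approximated by rationals.

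Earlier results on single additive components assume a joint density or a positive angle between the component spaces. See Horowitz, Klemelä and Mammen (2006), Wahl (2014), van de Geer and Muro (2015), Jirak, Meister and Rohde (2026), and Ferrere, Gamboa and Loubes (2026). Our designs have neither, and we know of no earlier minimax rates for them.

Splitting a function on a curve as $f(z)+g(u)$ is the Dirichlet problem for the wave equation. John (1941) related its uniqueness to the circle map used below, and Arnold (1961) related its solvability to small denominators. Papi Frosali (1979) studied stability on rectangles. Dyatlov, Wang and Zworski (2021) analyze the same map, in the hyperbolic case, in their work on internal waves. In statistics, small denominators appear in boxcar deconvolution (Johnstone and Raimondo, 2004). Fourier inversion of that kind gives only $n^{-\nu/(\nu+1)}$ here, even for badly approximable lags. To obtain (1.3), we transport high frequencies along orbits to places where they are known to be small.

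The linear part is handled by adapting the debiasing weights of Javanmard and Montanari (2014) and Mitra and Zhang (2016), and the mixture argument of Cai and Guo (2017).

**Notations.** Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L_2(\mathbb T)$ norm of a function. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. For $f$ on $[0,1]$, put $\|f\|_{H^k}^2=\sum_{i\le k}\int_0^1(f^{(i)})^2$ and $\operatorname{var}(f)=\inf_c\int_0^1(f-c)^2$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the profiles and on the fixed quantities in the assumptions, but not on $n,p,s$. Risk bounds are for sufficiently large $n$.

## 2. Main Results

A *profile* is a $C^\infty$ map from $\mathbb T$ onto $[0,1]$ with exactly two critical points, both nondegenerate.

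**Assumption 1.** *Relation (1.2) holds with known profiles $z,u$. The density of $T$ lies between $1/\Lambda$ and $\Lambda$, where $\Lambda\ge2$.*

**Assumption 2.** *$X=m(T)+\xi$, where $\xi\sim N(0,\Sigma)$, $\varepsilon\sim N(0,1)$ and $T$ are independent. The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, and $\sup_t\|m(t)\|\le\Lambda$.*

**Assumption 3.** *$p>n$, $1\le s\le p^{1/2-\epsilon_0}$ for a fixed $\epsilon_0>0$, and $\delta:=s\log p/n\to0$.*

Call $(f,g)$ *admissible* if $\|f\|_{H^\alpha}\le L$, $\|g\|_{H^\gamma}\le L$ and $\int_{\mathbb T}f\circ z=0$. Define

$$R_f=\inf_{\widehat f}\ \sup\ \mathbb E\int_0^1(\widehat f-f_0)^2,$$

and define $R_g$ likewise. The supremum is over $s$-sparse $\beta_0$, admissible $(f_0,g_0)$, and all $m$, $\Sigma$ and densities allowed above. Every bound stated for $R_f$ also holds for $R_g$, with $r_\gamma$ in place of $r_\alpha$.

Let $\sigma_Z(t)$ be the other time at which $z$ takes the value $z(t)$, with the two critical points left fixed. This is a smooth, orientation-reversing involution of $\mathbb T$. Define $\sigma_U$ in the same way, and put

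$$b=\sigma_Z\circ\sigma_U .$$

Write $F=f\circ z$, $G=g\circ u$ and $h=F+G$. Since $F\circ\sigma_Z=F$ and $G\circ\sigma_U=G$,

$$F-F\circ b=h-h\circ\sigma_U. \tag{2.1}$$

Thus $g$ can be eliminated, at the price of solving a difference equation along the orbits of $b$.

Let $\omega$ be the rotation number of $b$. We distinguish two kinds of design.

- The design is **locked** if $b$ has periodic points, of period $q$ say, and $(b^q)'\ne1$ at all of them. This is the Morse–Smale condition.
- The design has **type $\tau\ge1$** if $|k\omega|_{\mathbb T}\ge ck^{-\tau}$ for some $c>0$ and all $k\ge1$. Then $b$ is smoothly conjugate to the rotation by $\omega$ (Theorem A.2).

For example, let $u(t)=\cos^2\pi t$. If $z(t)=u(t-a)$, then $b(t)=t+2a$, which has type 1 when $a$ is a quadratic irrational. If $z(t)=u(t+0.1\cos2\pi t)$, the design is locked, with fixed points $\pm1/4$.

Two distinct times give the same value of $(z,u)$ only if they are fixed by $b$. In all designs considered there are finitely many such times, so $T$ may be treated as observed.

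### 2.1. Minimax Lower Bounds

The first lemma reduces the problem to finding two large components with a small sum.

**Lemma 2.1.** *Under Assumptions 1–3 there is $c_0>0$ with the following property. Suppose $\|f_*\|_{H^\nu},\|g_*\|_{H^\nu}\le c_0$, and $h_*=f_*\circ z+g_*\circ u$ satisfies*

$$\|h_*\|\le c_0\eta,\qquad \|h_*\|_\infty\le c_0\eta^{1/2}.$$

*Then $R_f\gtrsim\operatorname{var}(f_*)$ and $R_g\gtrsim\operatorname{var}(g_*)$.*

Put $S_k=k^{4\nu-2}$ if $\nu\ge2$, and $S_k=k^2\log(ek)$ if $\nu=1$.

**Theorem 2.2.** *Let Assumptions 1–3 hold.*

*(a) If the design is locked, then $R_f\gtrsim r_\alpha+\eta^{2-1/\nu}$.*

*(b) If $b$ is smoothly conjugate to the rotation by an irrational $\omega$, then*

$$R_f\gtrsim r_\alpha+\sup_{k\ge1}\ \min\Big(\frac{\eta^2}{|k\omega|_{\mathbb T}^2},\frac1{S_k}\Big). \tag{2.2}$$

*The supremum is $\gtrsim\eta^{2-1/\nu}$ if $\nu\ge2$, and $\gtrsim\eta/\sqrt{\log(1/\eta)}$ if $\nu=1$.*

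The same exponent arises for different reasons in the two parts. In (a), the components cancel exactly except near the periodic orbits. In (b), they are Chebyshev polynomials that nearly cancel everywhere. Both constructions show that the angle between the component spaces is zero.

### 2.2. Optimal Estimators

The estimator first removes the linear part and then inverts (2.1). Let $h_0=f_0\circ z+g_0\circ u$.

**Lemma 2.3.** *Under Assumptions 1–3 there are estimators $\widehat\beta,\widehat h$ and an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\lesssim1/n$, on which $\widehat h-h_0=e_1+e_2$. For all $\phi\in L_2(\mathbb T)$,*

$$\mathbb E\big[\langle e_1,\phi\rangle^21_{\mathcal E}\big]\lesssim\frac{\|\phi\|^2}{n},\qquad \mathbb E\big[\|e_2\|^21_{\mathcal E}\big]\lesssim\eta^2,\qquad \mathbb E\big[\|\widehat\beta-\beta_0\|^21_{\mathcal E}\big]\lesssim\delta .$$

In particular, $\beta_0$ is estimated at the usual sparse rate. This step searches over subsets, and we do not claim that it runs in polynomial time.

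The next lemma is the main step. It is deterministic, and its operators are explicit.

**Lemma 2.4.** *Suppose the design has type $\tau$, or is locked, in which case put $\tau=1$. For every $Q\ge2$ there is a linear operator $A_Q$ on $L_2(\mathbb T)$ such that*

$$\|A_Q\|_{HS}^2\lesssim Q^{2\tau},\qquad \|A_Q(F-F\circ b)-F\|^2\lesssim Q^{2-4\nu}\|f\|_{H^\nu}^2 \tag{2.3}$$

*for all $F=f\circ z$ with $\int_{\mathbb T}F=0$. The constants do not depend on $Q$. If the design has type 1 and $\nu=1$, the second bound can be divided by $\log Q$.*

When $\tau=1$, optimizing over $Q$ gives

$$\|F\|\lesssim\|F+G\|^{1-1/(2\nu)}\,\|f\|_{H^\nu}^{1/(2\nu)}$$

for arbitrary $g$. This inequality takes the place of the usual angle condition.

**Theorem 2.5.** *Let Assumptions 1–3 hold. If the design has type $\tau$, or is locked and $\tau=1$, then*

$$R_f\lesssim r_\alpha+\eta^{2(2\nu-1)/(2\nu-1+\tau)}. \tag{2.4}$$

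*If the design has type 1 and $\nu=1$, then $R_f\lesssim\eta/\sqrt{\log(1/\eta)}$.*

The two kinds of design account for almost every lag.

**Lemma 2.6.** *Fix any profiles $z,u$. For Lebesgue almost every $a$, the design with profiles $z(\cdot-a)$ and $u$ is either locked or has type $\tau$ for every $\tau>1$.*

For families of the form $t\mapsto b(t)+a$, results of this kind are due to Tsujii (1992); see also Matsumoto (2012). Our family is not of that form, so we include a proof. Combining the lemma with Theorems 2.2 and 2.5 gives the main result.

**Corollary 2.7.** *Let Assumptions 1–3 hold.*

*(a) If the design is locked, or has type 1 and $\nu\ge2$, then $R_f\asymp r_\alpha+\eta^{2-1/\nu}$.*

*(b) If the design has type 1 and $\nu=1$, then $R_f\asymp\eta/\sqrt{\log(1/\eta)}$.*

*(c) For any two profiles, almost every lag and every $\epsilon>0$,*

$$r_\alpha+\eta^{2-1/\nu+\epsilon}\lesssim R_f\lesssim r_\alpha+\eta^{2-1/\nu-\epsilon}.$$

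**Remark.** The dependence on $\tau$ in (2.4) is sharp. Let $\nu\ge2$ and $s\log p\le\sqrt n$. If $|k\omega|_{\mathbb T}\le Ck^{-\tau}$ for infinitely many $k$, then (2.2) gives

$$R_f\gtrsim n^{-(2\nu-1)/(2\nu-1+\tau)}\quad\text{along } n=\lceil k^{4\nu-2+2\tau}\rceil .$$

In particular, two sinusoids with a Liouville lag admit no polynomial rate. We do not treat designs with non-hyperbolic periodic points.

**Remark.** The bound (2.4) can be smaller than $s\log(p/s)/n$, which Theorem 2.2 of Yu, Levine and Cheng (2019) states as a lower bound for a smooth component. The proof there varies only $f$. Its Kullback–Leibler estimate requires the bumps to have disjoint supports, and this fails exactly when the sparse term dominates. We do not use that result.

# APPENDIX

Sections A.1 and A.2 contain the proofs for Sections 2.1 and 2.2. The classical facts that they use are collected in Section A.3.

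## A.1. Proofs for Section 2.1

### A.1.1. Proof of Lemma 2.1

Move the constant $\int_{\mathbb T}f_*\circ z$ from $f_*$ to $g_*$. This changes neither $h_*$ nor the two variances, and for small $c_0$ it makes the pair admissible. Let $T$ be uniform. By Le Cam's method, it suffices to find two mixtures of models, with components $(0,0)$ and $(f_*,g_*)$ respectively, at total variation distance at most $1/2$.

If $\eta=n^{-1/2}$, take $\beta_0=0$, $m=0$ and $\Sigma=I$. The Kullback–Leibler divergence is $n\|h_*\|^2/2\le c_0^2/2$, which suffices.

Now let $\eta=\delta$, and put $\kappa^2=c_0\delta\le1/2$. Take $h\in\{0,h_*\}$ and a set $S$ of $s$ coordinates, and put $v=s^{-1/2}1_S$. Draw $Y\sim N(0,(1-\kappa^2)^{-1})$ independently of $T$, and then draw

$$X\mid(T,Y)\sim N(wv,I),\qquad w=\kappa Y-h(T)/\kappa .$$

Gaussian conditioning gives $Y\mid(X,T)\sim N(\kappa v^TX+h(T),1)$. This is model (1.1) with

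$$\beta_0=\kappa v,\qquad m=-hv/\kappa,\qquad \Sigma=I+\frac{\kappa^2}{1-\kappa^2}vv^T .$$

Assumption 2 holds because $\|h\|_\infty/\kappa\le\sqrt{c_0}$.

We have $\mathbb E\sum_iw_i^2\le3c_0s\log p$. Hence $\sum_iw_i^2\le\sqrt{c_0}\,s\log p$ with probability at least $1-3\sqrt{c_0}$. Condition on values of $(T_i,Y_i)_{i\le n}$ in this event, and let $S$ be uniform. The chi-squared divergence of the law of $(X_i)_{i\le n}$ from the standard Gaussian law satisfies

$$1+\chi^2=\mathbb E\exp\Big(\frac{|S\cap S'|}{s}\sum_iw_i^2\Big)\le\Big(1+\frac sp\,p^{\sqrt{c_0}}\Big)^s\le\exp\big(p^{\sqrt{c_0}-2\epsilon_0}\big).$$

Here $S'$ is an independent copy of $S$, and we bounded the hypergeometric moment generating function by the binomial one. The right side tends to 1 for small $c_0$.

The law of $(T,Y)$ does not depend on $h$. Both mixtures are therefore within $3\sqrt{c_0}+o(1)$ of one common law in total variation. □

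### A.1.2. Proof of Theorem 2.2

The term $r_\alpha$ is the classical lower bound (Tsybakov, 2009, Chapter 2). To obtain it, take $\beta_0=0$ and use bumps of Lebesgue mean zero inside $[1/4,3/4]$, where the density of $Z$ is bounded. The centering constant is placed in $g_0$.

**(a)** Let $P$ be the finite set of periodic points, and let $\mathcal G=\{b^j,\ b^j\sigma_Z:j\in\mathbb Z\}$ be the group generated by $\sigma_Z$ and $\sigma_U$. Each involution conjugates $b$ to $b^{-1}$, so $P$ is $\mathcal G$-invariant. A periodic point fixed by an involution would have $(b^q)'=1$. Hence $P$ contains no critical point of $z$ or $u$.

Orbits in $\mathbb T\setminus P$ approach $P$ in both time directions, locally uniformly. We can therefore choose a smooth $\psi\ge0$, not identically zero, whose support avoids $P$ and the $\mathcal G$-orbits of the critical points. The sum

$$\Psi=\sum_{\sigma\in\mathcal G}\psi\circ\sigma$$

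is locally finite on $\mathbb T\setminus P$. It is smooth there, is invariant under both involutions, and vanishes near the critical points. In the coordinate of Theorem A.1 at a point of $P$, it satisfies $\Psi(\lambda x)=\Psi(x)$. Consequently

$$|\Psi^{(i)}(t)|\lesssim\operatorname{dist}(t,P)^{-i},\qquad0\le i\le\nu .$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. For small $\ell>0$ put

$$\chi_Z(t)=\prod_{y\in z(P)}\chi\big((z(t)-y)/\ell\big),$$

and define $\chi_U$ likewise. Note that $z^{-1}(z(P))=P$ and $z'\neq0$ on $P$, and the same holds for $u$. So both cutoffs vanish within $c\ell$ of $P$ and equal 1 beyond distance $C\ell$.

By invariance, the equations

$$f_*\circ z=A\Psi\chi_Z,\qquad g_*\circ u=-A\Psi\chi_U$$

define smooth functions $f_*,g_*$ on $[0,1]$. Since $z'$ and $u'$ are bounded away from zero on the support of $\Psi$,

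$$\|f_*\|_{H^\nu}^2+\|g_*\|_{H^\nu}^2\lesssim A^2\ell^{1-2\nu},\qquad \|h_*\|^2\lesssim A^2\ell,\qquad \|h_*\|_\infty\lesssim A .$$

Each of $|f_*|$ and $|g_*|$ vanishes on one fixed interval and exceeds $cA$ on another, so both variances are $\gtrsim A^2$. Take $\ell=\eta^{1/\nu}$ and $A=c\,\eta^{1-1/(2\nu)}$ with $c$ small. Then $A\le c\eta^{1/2}$, and Lemma 2.1 applies.

**(b)** Use the coordinate $\theta$ and the diffeomorphisms $\zeta,\upsilon$ of (A.8). Let $\mathsf T_k$ be the $k$-th Chebyshev polynomial, and let $j$ be the integer nearest to $k\omega$. Put

$$f_*=A\,\mathsf T_k\circ\zeta,\qquad g_*=-(-1)^jA\,\mathsf T_k\circ\upsilon .$$

Then

$$h_*(\theta)=A\big\{\cos2\pi k\theta-\cos\big(2\pi k\theta+\pi(k\omega-j)\big)\big\},$$

so $\|h_*\|_\infty\le\pi A|k\omega|_{\mathbb T}$.

The Markov–Bernstein inequality gives $|\mathsf T_k^{(i)}(x)|\lesssim\min\{k^2,k(1-x^2)^{-1/2}\}^i$. Squaring and integrating yields $\|f_*\|_{H^\nu}^2+\|g_*\|_{H^\nu}^2\lesssim A^2S_k$. Both variances are $\gtrsim A^2$ uniformly in $k\ge1$, because $\mathsf T_k$ is nonconstant, $\int_{-1}^1\mathsf T_k^2\to1$ and $\int_{-1}^1\mathsf T_k\to0$. Lemma 2.1 with $A^2=c\min(\eta^2/|k\omega|_{\mathbb T}^2,1/S_k)$ proves (2.2).

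By Dirichlet's theorem, for every $Q\ge1$ there is $k\le Q$ with $|k\omega|_{\mathbb T}\le1/Q$. The supremum is thus at least $\min(\eta^2Q^2,1/S_Q)$. Take $Q=\eta^{-1/(2\nu)}$ if $\nu\ge2$, and $Q^{-2}=\eta\sqrt{\log(1/\eta)}$ if $\nu=1$. □

## A.2. Proofs for Section 2.2

For $f\in H^k$, the measure $|f^{(k)}(z(t))|^2|z'(t)|\,dt$ has mass $2\int_0^1(f^{(k)})^2$, and the lower derivatives of $f$ are bounded. The chain rule therefore gives $\|f\circ z\|_{H^k(\mathbb T)}\lesssim\|f\|_{H^k}$. We use this without further comment.

### A.2.1. Proof of Lemma 2.3

Divide $\mathbb T$ into $K=\lceil\sqrt n\rceil$ equal arcs, and let $\phi_1,\dots,\phi_K$ be their indicators, normalized in $L_2(\mathbb T)$. Put $\Phi=(\phi_k(T_i))_{i,k}$ and $\mathbf h=(\langle h_0,\phi_k\rangle)_k$. The model reads

$$\mathbf Y=\mathbf X\beta_0+\Phi\mathbf h+\mathbf r+\boldsymbol\varepsilon,$$

where $\mathbf r$ is the approximation error. Let $\Pi$ project onto the orthogonal complement of the range of $\Phi$, and put $d=K+s\log p$. Then $d\le3n\eta=o(n)$.

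*The estimators.* Let $\widehat\beta$ minimize $\|\Pi(\mathbf Y-\mathbf X\beta)\|$ over $s$-sparse vectors. Let $W\in\mathbb R^{n\times K}$ minimize

$$n\|W\|^2+\frac nd\max_{|S|=2s}\|W^T\mathbf X_S\|^2\quad\text{subject to } W^T\Phi=I. \tag{A.1}$$

Let $\widehat h$ be the step function with coefficient vector $W^T(\mathbf Y-\mathbf X\widehat\beta)$. If some arc is empty, put $\widehat h=0$.

*The event $\mathcal E$.* With probability $1-O(1/n)$, every arc contains $\asymp n/K$ observations. Condition on such $T_i$. Then the eigenvalues of $\Phi^T\Phi$ are of order $n$. The squared oscillations of $h_0$ on the arcs sum to at most $\|h_0'\|^2/K$, so $\|\mathbf r\|^2\lesssim n/K^2\le1$.

Write $\mathbf X=\mathbf M+\Xi$, with rows $m(T_i)^T$ and $\xi_i^T$, so that $\|\mathbf M\|\le\Lambda\sqrt n$. Define

$$\Gamma=\mathbf M^T\Pi\mathbf M+(n-K)\Sigma,\qquad W_0=\Phi(\Phi^T\Phi)^{-1},\qquad N=\Gamma^{-1}\mathbf M^TW_0 .$$

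The eigenvalues of $\Gamma$ are of order $n$. Also $\|W_0\|\lesssim n^{-1/2}$ and $\|N\|\lesssim1/n$. For $|S|=2s$, let $V_S=\mathbb R^S+\operatorname{range}(N)$, which has dimension at most $2s+K$.

For fixed unit vectors $v,v'$, the variable $v^T(\mathbf X^T\Pi\mathbf X-\Gamma)v'$ is a centered Gaussian of variance $O(n)$ plus a sum of $n-K$ independent centered subexponential variables. The vector $W_0^T\Xi v$ is Gaussian with covariance at most $CI/n$. Apply Bernstein's inequality on $1/4$-nets and take a union bound over $S$. With probability $1-O(e^{-d})$,

$$|v^T(\mathbf X^T\Pi\mathbf X-\Gamma)v'|\lesssim\sqrt{nd},\qquad\|W_0^T\Xi v\|\lesssim\sqrt{d/n} \tag{A.2}$$

for all $S$ and all unit $v,v'\in V_S$. Let $\mathcal E$ be the event that the count bounds and (A.2) hold. It does not depend on $\boldsymbol\varepsilon$. On $\mathcal E$ we have $\|\Pi\mathbf Xv\|^2\asymp n\|v\|^2$ for $v\in V_S$.

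*The error bounds.* The matrix $W_*=W_0-\Pi\mathbf XN$ satisfies $W_*^T\Phi=I$ and

$$W_*^T\mathbf X=W_0^T\Xi-N^T(\mathbf X^T\Pi\mathbf X-\Gamma).$$

By (A.2), the objective in (A.1) is $O(1)$ at $W_*$, and hence also at $W$.

Put $\Delta=\widehat\beta-\beta_0$, and let $\Pi_S$ project onto the range of $\Pi\mathbf X_S$. The least squares inequality gives

$$\|\Pi\mathbf X\Delta\|\le2\|\mathbf r\|+2\max_{|S|=2s}\|\Pi_S\boldsymbol\varepsilon\| .$$

Thus $\mathbb E[\|\Delta\|^21_{\mathcal E}]\lesssim\delta$.

The coefficient error of $\widehat h$ is $W^T\boldsymbol\varepsilon+W^T\mathbf r-W^T\mathbf X\Delta$. The first term defines $e_1$, and its conditional covariance is at most $CI/n$. The other two terms, together with the $L_2$ error of approximating $h_0$ by a step function, form $e_2$. Therefore

$$\mathbb E[\|e_2\|^21_{\mathcal E}]\lesssim n^{-1}+d\delta/n+K^{-2}\lesssim\eta^2. \qquad\square$$

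### A.2.2. Proof of Lemma 2.4

Assume $\|f\|_{H^\nu}\le1$ and write $D=F-F\circ b$. It suffices to approximate $F$ up to an additive constant, since the output can then be centered. Fixed smooth changes of coordinate alter the norms in (2.3) only by constant factors.

Fix a smooth kernel $\varphi$ supported in $[-1/2,1/2]$, with integral 1 and vanishing moments of orders $1,\dots,2\nu-1$. Put $\varphi_M(x)=M\varphi(Mx)$.

**Locked designs.** Each periodic point attracts under either $b^q$ or $b^{-q}$. By Theorem A.1, its basin has a coordinate $x\in\mathbb R$ in which that map is $x\mapsto\lambda x$, with $0<\lambda<1$. The basins cover $\mathbb T$. After rescaling the coordinates, the arcs $\{|x|<1\}$ also cover $\mathbb T$.

Both $F-F\circ b^q=\sum_{i<q}D\circ b^i$ and $F-F\circ b^{-q}=-\sum_{i=1}^qD\circ b^{-i}$ are bounded linear images of $D$. So in each chart we have access to

$$E(x)=F(x)-F(\lambda x),\qquad |x|\le2,$$

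and $F$ and $E$ are bounded in $H^\nu[-2,2]$. Put $\ell=Q^{-2}$, and choose $J$ with $\lambda^J\le\ell<\lambda^{J-1}$. For $|x|\le1$,

$$F(x)-F(0)=\sum_{j<J}E(\lambda^jx)+\big\{F(\lambda^Jx)-F(0)\big\}. \tag{A.3}$$

Replace the $j$-th summand by $(\varphi_{1/w_j}*E)(\lambda^jx)$, with bandwidth

$$w_j=\ell\,(\lambda^j/\ell)^{1/(4\nu)}\le1 .$$

As an operator acting on $E$, this has Hilbert–Schmidt norm

$$\lesssim w_j^{-1/2}=\ell^{-1/2}(\lambda^j/\ell)^{-1/(8\nu)} .$$

Its error in $L_2[-1,1]$ is

$$\lesssim\lambda^{-j/2}w_j^\nu=\ell^{\nu-1/2}(\lambda^j/\ell)^{-1/4}.$$

Both bounds are geometric in $j$. They sum to $O(\ell^{-1/2})$ and $O(\ell^{\nu-1/2})$ respectively.

For the last term of (A.3), Taylor's formula gives $F(y)=F(0)+\sum_{i=1}^{\nu-1}a_iy^i+O(|y|^{\nu-1/2})$. Hence

$$E(y)=\sum_{i=1}^{\nu-1}(1-\lambda^i)a_iy^i+O(|y|^{\nu-1/2}).$$

Choose polynomials $\pi_i$ with $\int_{-1}^1\pi_i(y)y^k\,dy=1\{i=k\}$ for $1\le i,k<\nu$. Replace the last term by

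$$\sum_{i=1}^{\nu-1}\frac{x^i}{1-\lambda^i}\int_{-1}^1\pi_i(y)E(\lambda^Jy)\,dy .$$

This has Hilbert–Schmidt norm $O(\ell^{-1/2})$ and error $O(\ell^{\nu-1/2})$.

We have now approximated $F$ up to a constant on each of finitely many arcs. Order the arcs so that each one after the first overlaps an earlier one. Shift each approximation so that its mean on that overlap agrees with the earlier approximation, and patch the results together. These are finitely many bounded linear operations. So (2.3) holds with $\tau=1$.

**Designs of type $\tau$.** Use the coordinate of (A.8). Then $D(\theta)=F(\theta)-F(\theta+\omega)$, and $|z'(\theta)|\lesssim|\theta|_{\mathbb T}$. With $M_j=2^jQ$, write

$$F=\varphi_Q*F+\sum_{j\ge0}F_j,\qquad F_j=\psi_j*F,\qquad\psi_j=\varphi_{2M_j}-\varphi_{M_j}.$$

*Step 1: low frequencies.* Apply to $D$ the Fourier multiplier $\widehat\varphi(k/Q)/(1-e^{2\pi ik\omega})$, $k\ne0$. This returns $\varphi_Q*F$ up to a constant. The points $k\omega$ with $|k|\le M$ are $cM^{-\tau}$-separated, so

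$$\sum_{0<|k|\le M}|k\omega|_{\mathbb T}^{-2}\lesssim M^{2\tau}.$$

Since $\widehat\varphi$ decays rapidly, the multiplier has squared Hilbert–Schmidt norm $O(Q^{2\tau})$.

*Step 2: high frequencies are small near a turning point of $z$.* We claim that, for $0<r\le1/2$ and $M=M_j$,

$$\frac1r\int_{|\theta|\le r}F_j^2\lesssim\bar r^{\,2\nu-2}M^{-2\nu},\qquad\text{where }\bar r=r+1/M. \tag{A.4}$$

Let $I_\theta$ be the arc of length $1/M$ centered at $\theta$. For $|\theta|\le r$, the interval $z(I_\theta)$ has length $O(\bar r/M)$. Let $\mu(d\theta)=|f^{(\nu)}(z(\theta))|^2|z'(\theta)|\,d\theta$, a measure of mass at most 2.

Expand $f$ about $z(\theta)$ to degree $\nu-1$. The Taylor polynomial has bounded coefficients, so its composition with $z$ is bounded in $C^{2\nu}$. All moments of $\psi_j$ of order below $2\nu$ vanish, so this part contributes $O(M^{-2\nu})$ to $F_j(\theta)$. Bounding the Taylor remainder by Cauchy–Schwarz gives

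$$F_j(\theta)^2\lesssim M^{-4\nu}+(\bar r/M)^{2\nu-1}\mu(I_\theta).$$

By Fubini's theorem and $\mu(I_\theta)\le2$,

$$\frac1r\int_{|\theta|\le r}\mu(I_\theta)\,d\theta\lesssim\min\Big(1,\frac1{rM}\Big)\lesssim\frac1{\bar rM}.$$

Since $\bar r\ge1/M$, this proves (A.4).

*Step 3: transport to the turning point.* Put $N_j=Q\,2^{-j(1+1/\nu)}$, and note that

$$N_j^{2-2\nu}M_j^{-2\nu}=Q^{2-4\nu}\,2^{-2j/\nu}. \tag{A.5}$$

If $N_j<2$, approximate $F_j$ by zero. By (A.4) with $r=1/2$, the squared error is at most a constant times (A.5).

Otherwise, let $q$ be the smallest convergent denominator of $\omega$ that is at least $N_j$. By Section A.3, $q\lesssim N_j^\tau$, and for every $\theta$ there is a first index $k(\theta)\in\{0,\dots,q-1\}$ with $|\theta+k(\theta)\omega|_{\mathbb T}\le1/q$. For any $k\ge0$, telescoping gives

$$F_j(\theta)=\sum_{i<k}(\psi_j*D)(\theta+i\omega)+F_j(\theta+k\omega). \tag{A.6}$$

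Take $k=k(\theta)$ and drop the last term. The squared error is at most $q\int_{|\theta|\le1/q}F_j^2$. Since $q\ge N_j$ and $M_j\ge N_j$, (A.4) again bounds this by a constant times (A.5).

The retained sum is an integral operator acting on $D$, with kernel $\sum_{i<k(\theta)}\psi_j(\theta+i\omega-y)$. As a function of $y$, the kernel has $L_1$ norm $O(q)$. The points $i\omega$, $i<q$, are $1/(2q)$-separated, so its supremum is $O(M_j+q)$. The squared Hilbert–Schmidt norm is therefore

$$\lesssim q(M_j+q)\lesssim N_j^\tau M_j+N_j^{2\tau}\lesssim Q^{2\tau}2^{-j/\nu}.$$

Summing the norms and the errors over $j$ by the triangle inequality proves (2.3).

**Type 1 with $\nu=1$.** Keep Step 1. Put $M=Q^{3/2}$ and drop $F-\varphi_M*F$, whose squared norm is $O(Q^{-3})$. It remains to approximate $F_\circ=(\varphi_M-\varphi_Q)*F$.

Choose a convergent denominator $q\ge2$ with $q\asymp Q^{1/2}$, and put $\rho(\theta)=(|\theta|_{\mathbb T}+1/q)^{-1}$. Then $\int(F')^2\rho\lesssim\mu(\mathbb T)\le2$. Also

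$$F_\circ(\theta)^2\lesssim Q^{-1}\int_{|y-\theta|\le1/Q}F'(y)^2\,dy,$$

and $\rho$ varies by a bounded factor over such windows. Hence $\int F_\circ^2\rho\lesssim Q^{-2}$.

Every arc of length $2/q$ contains one of the points $\theta+k\omega$, $k<q$. It follows that

$$\varrho(\theta):=\sum_{k<q}\rho(\theta+k\omega)\gtrsim q\log q .$$

Write (A.6) for $F_\circ$, average it over $k<q$ with weights $\rho(\theta+k\omega)/\varrho(\theta)$, and drop the last term. By Jensen's inequality, the squared error is

$$\lesssim\frac{q}{q\log q}\int F_\circ^2\rho\lesssim\frac1{Q^2\log Q}.$$

The kernel estimate of Step 3 applies to both $\varphi_M$ and $\varphi_Q$, and it is preserved by averaging. It bounds the squared Hilbert–Schmidt norm by $Cq(M+q)\lesssim Q^2$. □

### A.2.3. Proof of Theorem 2.5

Write $F_0=f_0\circ z$ and $G_0=g_0\circ u$. Suppose first that $\alpha\ge\gamma$, and put

$$\widehat F=A_Q(\widehat h-\widehat h\circ\sigma_U).$$

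For any Hilbert–Schmidt operator $A$, expanding in an orthonormal basis and using Lemma 2.3 gives

$$\mathbb E\big[\|A(\widehat h-h_0)\|^21_{\mathcal E}\big]\lesssim\eta^2\|A\|_{HS}^2 .$$

Composition with $\sigma_U$ is bounded on $L_2(\mathbb T)$. By (2.1) and Lemma 2.4,

$$\mathbb E\big[\|\widehat F-F_0\|^21_{\mathcal E}\big]\lesssim\eta^2Q^{2\tau}+Q^{2-4\nu}.$$

Take $Q=\eta^{-1/(2\nu-1+\tau)}$. In the logarithmic case, use the improved bound and take $Q^{-2}=\eta\sqrt{\log(1/\eta)}$. Call the resulting bound $\mathcal R$, and note that $\mathcal R\ge\eta^2$.

Let $\widehat G$ be the projection of $\widehat h-\widehat F$ onto trigonometric polynomials of degree at most $k=\lceil n^{1/(2\gamma+1)}\rceil$. Then

$$\mathbb E\big[\|\widehat G-G_0\|^21_{\mathcal E}\big]\lesssim k/n+\eta^2+\mathcal R+k^{-2\gamma}\lesssim r_\gamma+\mathcal R .$$

If $\gamma>\alpha$, exchange the two profiles. This replaces $b$ by $b^{-1}$ and preserves the hypotheses. The first step now estimates $G_0-\int G_0$, and we add $\int\widehat h$, using $\int G_0=\int h_0$. The projection step then estimates $F_0$.

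Finally, define $\widehat f$ by $\widehat f\circ z=\widehat F$ on one monotone branch of $z$. Then $\int_0^1(\widehat f-f_0)^2\le\|z'\|_\infty\|\widehat F-F_0\|^2$. Project $\widehat f$ onto the ball of radius $L$ in $L_2[0,1]$. This does not increase the loss, and it makes the contribution of $\mathcal E^c$ at most $O(1/n)$. Define $\widehat g$ in the same way. □

### A.2.4. Proof of Lemma 2.6

Lift all maps to $\mathbb R$. The map for lag $a$ is $b_a(t)=a+\sigma_Z(\sigma_U(t)-a)$. Since $\sigma_Z'<0$, we have $\partial_ab_a\ge1$. The rotation number $\omega(a)$ is continuous and nondecreasing, and $\omega(a+1)=\omega(a)+2$. The variation of $\log b_a'$ over one period is bounded uniformly in $a$.

For a reduced fraction $l/q$, put $d(a,t)=b_a^q(t)-t-l$. By the chain rule,

$$\partial_ad(a,t)\ge(b_a^q)'(t)\sum_{j=1}^q\frac1{(b_a^j)'(t)}\ge1. \tag{A.7}$$

*Rational rotation numbers.* We use Sard's theorem, as in Lemma 2.7 of Dyatlov, Wang and Zworski (2021). By (A.7), the equation $d(a,t)=0$ defines a smooth function $a(t)$. The periodic point $t$ has $(b_a^q)'(t)=1$ exactly when $a'(t)=0$. Critical values form a null set, so almost every lag with $\omega(a)=l/q$ is locked.

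*A distortion bound.* We need Denjoy's inequality: $(b_a^q)'\asymp1$ whenever $|\omega(a)-l/q|\le q^{-2}$, with constants independent of $a$ and $q$. We recall a proof that also covers rational $\omega(a)$.

Let $H$ be the distribution function of a $b_a$-invariant probability measure, normalized by $H(0)=0$ and extended by $H(t+1)=H(t)+1$. It is nondecreasing and satisfies $H\circ b_a=H+\omega(a)$. Modulo 1, the points $H(b_a^jt)$, $0\le j<q$, lie within $1/q$ of $q$ equally spaced points, one for each. So any closed arc of length $x$ contains at most $qx+O(1)$ of them.

Apply this to $[0,H(y)]$ and $[H(y),1]$. It follows that $qH(y)+O(1)$ of the points $b_a^jt$ lie in $[0,y)$ modulo 1, whatever the value of $t$. Integration by parts now shows that $\log(b_a^q)'(t)=\sum_{j<q}\log b_a'(b_a^jt)$ has bounded oscillation in $t$. Since $\int_0^1(b_a^q)'=1$, the bound follows.

For the same $a$, (A.7) and the inequality between harmonic and arithmetic means give

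$$\int_0^1\frac{dt}{\partial_ad(a,t)}\lesssim\frac1{q^2}\sum_{j=1}^q\int_0^1(b_a^j)'=\frac1q .$$

*Irrational rotation numbers.* Suppose $0<\omega(a_0)-l/q\le q^{-2}$, and let $a_1$ be the largest lag with $\omega(a_1)=l/q$. Then $d(a,\cdot)>0$ for $a>a_1$, so $d(a_1,\cdot)\ge0$. By Cauchy–Schwarz,

$$\int_0^1\frac{dt}{d(a_0,t)}\le\frac1{(a_0-a_1)^2}\int_{a_1}^{a_0}\!\int_0^1\frac{dt\,da}{\partial_ad(a,t)}\lesssim\frac1{q(a_0-a_1)}.$$

For a bound in the other direction, put $B=b_{a_0}^q-l$. For $y\in[t,Bt]$ we have $d(a_0,y)\le B^2t-t\lesssim Bt-t$. Hence $\int_t^{Bt}dy/d(a_0,y)\ge c$. Sum this along an orbit of $B$, whose mean step is $q\omega(a_0)-l$, to get

$$\int_0^1\frac{dt}{d(a_0,t)}\gtrsim\frac1{q\omega(a_0)-l}.$$

Together, the two bounds give $a_0-a_1\lesssim\omega(a_0)-l/q$. The case $\omega(a_0)<l/q$ is symmetric.

So for $\tau>1$, the lags in $[0,1]$ with $0<|\omega(a)-l/q|\le q^{-1-\tau}$ have measure $O(q^{-1-\tau})$. There are $O(q)$ relevant values of $l$, and $\sum_qq^{-\tau}<\infty$. By the Borel–Cantelli lemma, almost every lag with irrational $\omega(a)$ has type $\tau$. Let $\tau$ decrease to 1 along a sequence. □

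## A.3. Results from circle dynamics

For the basic theory of rotation numbers, see de Melo and van Strien (1993, Chapter I). In particular, the periodic points of an orientation-preserving circle diffeomorphism share one minimal period $q$. If there are some and all are hyperbolic, then they are finite in number and alternately attracting and repelling. Every other orbit of $b^q$ runs from a repelling point to an adjacent attracting one.

**Theorem A.1** (Sternberg, 1957). *Near a fixed point with derivative $\lambda\in(0,1)$, a one-dimensional $C^\infty$ diffeomorphism is $C^\infty$ conjugate to $x\mapsto\lambda x$.*

By iteration, the conjugacy extends to a diffeomorphism from the whole basin onto $\mathbb R$.

**Theorem A.2** (Herman, 1979; Yoccoz, 1984). *Suppose the rotation number $\omega$ of an orientation-preserving $C^\infty$ circle diffeomorphism satisfies $|k\omega|_{\mathbb T}\ge ck^{-\tau}$ for some $c,\tau>0$ and all $k\ge1$. Then the diffeomorphism is $C^\infty$ conjugate to the rotation by $\omega$.*

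*A normal form.* Suppose $b(\theta)=\theta+\omega$ in a smooth coordinate, with $\omega$ irrational. Since $\sigma_Z\circ b=b^{-1}\circ\sigma_Z$, the map $\sigma_Z(\theta)+\theta$ is invariant under the rotation, and hence constant. After shifting the origin, $\sigma_Z(\theta)=-\theta$ and $\sigma_U(\theta)=-\theta-\omega$.

A smooth even function of $x$ is a smooth function of $x^2$ (Whitney, 1943). With the Morse lemma, this shows that two profiles with the same involution are smooth functions of each other. So there are $C^\infty$ diffeomorphisms $\zeta,\upsilon:[0,1]\to[-1,1]$ with

$$\zeta(z(\theta))=\cos2\pi\theta,\qquad\upsilon(u(\theta))=\cos2\pi(\theta+\omega/2). \tag{A.8}$$

*Continued fractions.* Let $l/q$ be a convergent of an irrational $\omega$, with $q\ge2$ and preceding denominator $q_-$. Then $|\omega-l/q|<q^{-2}$, and

$$\frac1{2q}<\min_{0<k<q}|k\omega|_{\mathbb T}=|q_-\omega|_{\mathbb T}<\frac1q .$$

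It follows that the points $k\omega$, $0\le k<q$, are $1/(2q)$-separated and meet every closed arc of length $2/q$. For a design of type $\tau$, it also follows that $q\lesssim q_-^\tau$.
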